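# Semilocal Convergence of the Inexact Newton Method with Small Forcing Terms under Wang's Criterion in Hilbert and Real $L^p$ Spaces, $1<p<\infty$

Claude

*Autonomous unpublished manuscript*

The inexact Newton method is studied for operators whose derivative satisfies Wang's weak Lipschitz condition with a nondecreasing average. In two classes of spaces it is shown to converge under the unchanged criterion of the exact method, the critical case included. In a class of uniformly smooth spaces containing real $L^p$, $1<p<\infty$, $p\neq2$, it suffices that the forcing terms have a small supremum. In Hilbert spaces it suffices that they have a small sum. The thresholds are not computed, but they depend only on the space and the Lipschitz average. Under the Kantorovich condition, the tolerated forcing sequences are determined up to a constant factor in every real $L^p$ space of dimension at least two, $1\le p\le\infty$.

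## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, and let $F:B(x_0,R)\subseteq X\to Y$ be continuously Fréchet differentiable on an open ball, with $F'(x_0)$ invertible. The equation

$$F(x)=0\tag{1.1}$$

is commonly solved by iterating the Newton map

$$Nx=x-F'(x)^{-1}F(x).\tag{1.2}$$

Wang [1] unified the convergence theories of Kantorovich and Smale by means of the weak Lipschitz condition

$$\|F'(x_0)^{-1}(F'(x')-F'(x))\|\le\int_{\|x-x_0\|}^{\|x-x_0\|+\|x'-x\|}L(t)\,dt,\qquad \|x-x_0\|+\|x'-x\|<R.\tag{1.3}$$

Throughout, $L:[0,R]\to(0,\infty)$ is nondecreasing and $\int_0^RL(t)\,dt=1$. Put

$$\alpha=\|F'(x_0)^{-1}F(x_0)\|,\qquad b=\int_0^RtL(t)\,dt,\qquad K=RL(R)\ge1.\tag{1.4}$$

Wang's criterion for the convergence of Newton's method is

$$\alpha\le b.\tag{1.5}$$

In large problems the linear equations are solved only approximately. This gives the inexact Newton method [2]:

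$$F'(x_n)(x_{n+1}-x_n)=-F(x_n)+r_n,\qquad n=0,1,\ldots.\tag{1.6}$$

The residuals are controlled either by forcing terms $\theta_n\ge0$,

$$\|F'(x_0)^{-1}r_n\|\le\theta_n\|F'(x_0)^{-1}F(x_n)\|,\tag{1.7}$$

or by a power rule,

$$\|F'(x_0)^{-1}r_n\|\le\eta\|F'(x_0)^{-1}F(x_n)\|^{1+\kappa},\qquad 0<\kappa\le1.\tag{1.8}$$

Guo [3] treated (1.7) and Shen and Li [4, 5] treated (1.8), under the Lipschitz condition or the $\gamma$-condition. Argyros and George [6] gave an analysis with restricted convergence domains, and absolute errors are considered in [7]. Under the weak Lipschitz condition, Xu, Xiao and Liu [8, Theorem 3.2] proved convergence for (1.8) with $\kappa=1$, under a criterion that forces $\alpha\le b/(1+\sqrt\eta)$. Ferreira and Svaiter [9] allow a constant forcing term whenever $\alpha<b$. Their tolerance is at most $(b-\alpha)/\alpha$, and for constant $L$ it equals $(1-\sqrt{2L\alpha})/(1+\sqrt{2L\alpha})$. In both theorems the permitted error vanishes as $\alpha\uparrow b$.

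When $\alpha=b$, the solution may be singular. Perturbed Newton methods near singular solutions are studied in [10, 11], but those results are local and rest on regularity assumptions at the solution.

We show that the geometry of $X$ decides whether (1.5) has to be strengthened. Let $\ell_2^2$ be the Euclidean plane and put

$$\chi(X)=\inf\{\|U\|\|V\|:\ U:\ell_2^2\to X,\ V:X\to\ell_2^2\text{ bounded linear},\ VU=I\}\in[1,\infty].\tag{1.9}$$

Thus $\chi(X)>1$ says that $X$ has no almost Euclidean, almost contractively complemented planes. We prove that (1.3) and (1.5) imply convergence in each of the following cases:

* $X$ is uniformly smooth, $\chi(X)>1$, and $\sup_n\theta_n\le c(X,K)$. This covers real $L^p$, $1<p<\infty$, $p\ne2$.
* $X$ is a Hilbert space and $\sum_n\theta_n\le c(K)$.

In these spaces the criterion of [8] can therefore be replaced by $\alpha\le b$ for all $\eta$ below a threshold independent of $F$. Conversely, in dimension at least two, summability is necessary in Hilbert spaces, while in $L^1$ and $L^\infty$ a single arbitrarily small residual can cause a breakdown.

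The thresholds are not computed, and $c(X,K)$ comes from a compactness argument. The explicit criteria of [8, 9] thus remain useful when $\alpha$ is well below $b$ and the residuals are larger. We also assume (1.3) on all of $B(x_0,R)$, whereas [8] uses a smaller ball.

Section 2 collects the auxiliary estimates. Section 3 proves two geometric lemmas and the main theorem. Section 4 treats the Kantorovich condition, with the converse statements, and the $\gamma$-condition.

## 2. Preliminaries

In Sections 2 and 3 we assume (1.3) and (1.5). Replacing $F$ by $R^{-1}F'(x_0)^{-1}F(R\,\cdot)$ and $L$ by $RL(R\,\cdot)$ leaves $K$, $\alpha/b$ and $\theta_n$ unchanged. So in the lemmas and in the proof of Theorem 3.3 we take

$$Y=X,\qquad F'(x_0)=I,\qquad R=1.$$

We may also take $L$ right continuous. Put $\ell(u)=L(1-u)$ for $0\le u\le1$ and $\ell(u)=0$ for $u>1$. For $0<u\le1$ define

$$m(u)=\int_0^u\ell,\quad h(u)=\int_0^um,\quad \nu(u)=u-\frac{h(u)}{m(u)},\quad \omega(u)=\frac{m(u)}u-\ell(2u).\tag{2.1}$$

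Then $\ell$ is nonincreasing, $m$ is concave, $m(0)=0$, $m(1)=1$, $h(1)=b\le1$ and $\omega\ge0$. In particular,

$$u\le m(u)\le Ku,\qquad u\ell(u)\le m(u),\qquad m(u/2)\ge \tfrac12m(u),\qquad \ell(u)h(u)\le\int_0^u\ell m=\tfrac12m(u)^2.\tag{2.2}$$

**Lemma 2.1.** *The function $\nu$ is nondecreasing and $\frac12$-Lipschitz. It satisfies $0<\nu(u)\le u/2$ and $m(\nu(u))\ge m(u)/2$. If $0<u_{n+1}\le u_n/2$ and $u_0\le1$, then $\sum_n\omega(u_n)\le4K$.*

*Proof.* We have $\nu(0+)=0$ and $\nu'=\ell h/m^2\in(0,\frac12]$ almost everywhere. Since $\nu(u)=m(u)^{-1}\int_0^us\ell(s)\,ds$, Jensen's inequality gives $m(\nu(u))\ge m(u)^{-1}\int_0^um\ell=m(u)/2$.

Next, $\omega(u)=\int_0^1[\ell(tu)-\ell(2u)]\,dt$. For $k=\lceil\log_2(2/t)\rceil$ we have $2u_{n+k}\le tu_n$, so telescoping gives $\sum_n[\ell(tu_n)-\ell(2u_n)]\le kK$. Integration in $t$ finishes the proof. □

Write $d(x)=1-\|x-x_0\|$, a concave function, and set

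$$E(x',x)=F(x')-F(x)-F'(x)(x'-x),\qquad H(v,v')=\int_0^1(1-t)\,\ell(v+t(v'-v))\,dt\le \frac K2.$$

By Taylor's formula,

$$(v'-v)^2H(v,v')=h(v')-h(v)-m(v)(v'-v).\tag{2.3}$$

**Lemma 2.2.** *The maps $F$ and $F'$ extend continuously to the closed ball. If $d(x)\ge v\ge0$ and $d(x')\ge v'\ge0$, then*

$$\|F'(x')-F'(x)\|\le\|x'-x\|\int_0^1\ell(v+t(v'-v))\,dt,\qquad \|E(x',x)\|\le H(v,v')\|x'-x\|^2.\tag{2.4}$$

*Moreover,*

$$\|I-F'(x)\|\le1-m(v),\qquad\text{and}\qquad \|F'(x)^{-1}\|\le1/m(v)\ \text{ if }v>0.\tag{2.5}$$

*Proof.* By (1.3), $\limsup_{z'\to z}\|F'(z')-F'(z)\|/\|z'-z\|\le\ell(d(z))\le K$ in the open ball. Integrating along segments and using the concavity of $d$, we obtain the extensions and (2.4). Condition (1.3) at $x_0$ and the Neumann series give (2.5). □

We shall often use the identity

$$F'(x)(Nx-z)+F(z)=E(z,x).\tag{2.6}$$

Call $(y,u)$ a *majorized pair* if $0<u\le1$, $d(y)\ge u$ and $\|F(y)\|\le h(u)$. By (1.5), $(x_0,1)$ is such a pair. These pairs describe the invariant regions of Ferreira and Svaiter [12], and the next lemma is essentially Wang's theorem.

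**Lemma 2.3.** *The map $F$ has exactly one zero $x^*$ in the closed ball, and $\sigma:=d(x^*)\ge1-\alpha/b$. If $(y,u)$ is majorized, then so is $(Ny,\nu(u))$, and*

$$\|Ny-y\|\le u-\nu(u),\qquad\|y-x^*\|\le u.$$

*There is a continuous curve $y(\cdot)$ on $(0,1]$ such that every $(y(u),u)$ is majorized.*

*Proof.* The bound on $\|Ny-y\|$ follows from (2.5). For $0\le t\le1$ put $y_t=y+t(Ny-y)$ and $u_t=u-th(u)/m(u)$. Then $d(y_t)\ge u_t$, and (2.3) and (2.4) give

$$\|F(y_t)\|\le(1-t)h(u)+(u-u_t)^2H(u,u_t)=h(u_t).$$

So $(y_t,u_t)$ is majorized. It follows that the Newton sequence from $y$ converges to a zero within distance $u$ of $y$. The polygon through the Newton iterates of $x_0$ provides the curve.

If $z$ is a zero in the closed ball and $\|y-z\|\le u$, then (2.6) gives $\|Ny-z\|\le u^2H(u,0)/m(u)=\nu(u)$. Starting from $(x_0,1)$, we see that $z$ is the limit of the Newton iterates of $x_0$. This proves uniqueness.

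Finally, $x_0-x^*=F(x_0)+E(x^*,x_0)$ yields $1-\sigma\le\alpha+h(\sigma)-b+1-\sigma$. Hence $b-\alpha\le h(\sigma)\le\sigma b$. □

If $\alpha=0$, the iteration is stationary, so assume $\alpha>0$. Translate so that $x^*=0$, and write $x_0=(1-\sigma)e$ with $\|e\|=1$. Choose $j\in X^*$ with $\|j\|=j(e)=1$. Since $j(y)\ge j(x_0)-\|x_0-y\|$, every majorized pair satisfies

$$u-\sigma\le j(y)\le\|y\|\le u.\tag{2.7}$$

Comparing a perturbed Newton sequence with an exact one is a classical device; see Lancaster [13]. We need it with the leading constant $1/2$.

**Lemma 2.4.** *If $(y,u)$ is majorized and $\varepsilon=\|x-y\|\le u/2$, then $\|Nx-Ny\|\le\varepsilon/2+3\varepsilon^2/u$.*

*Proof.* By (2.6),

$$F'(x)(Nx-Ny)=E(y,x)+(F'(y)-F'(x))(Ny-y).$$

Put $v=u-\varepsilon$. Then $d(x),d(y)\ge v$ and $\|Ny-y\|\le u-\nu(v)=\varepsilon+h(v)/m(v)$. Lemma 2.2 and (2.2) give

$$\|Nx-Ny\|\le\frac{\ell(v)\varepsilon}{m(v)}\Big(\frac{3\varepsilon}2+\frac{h(v)}{m(v)}\Big)\le\frac{3\varepsilon^2}{2v}+\frac\varepsilon2.\qquad\square$$

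We quote three standard results.

* **Ultrapowers** [14]. An ultrapower of a uniformly smooth space $X$ is uniformly smooth, hence reflexive, and its dual is the corresponding ultrapower of $X^*$. For $1<p<\infty$, an ultrapower of an $L^p$ space is isometric to an $L^p$ space.
* **Mean ergodic theorem** [15, VIII.5]. If $T$ is a linear contraction on a reflexive space, then $n^{-1}\sum_{i<n}T^i$ converges strongly to a contractive projection onto $\ker(I-T)$.
* **Duffin–Schaeffer inequality** [16, §11.4]. If $f$ is entire of exponential type at most $1$, and real and bounded on $\mathbb R$, then $f(0)^2+f'(0)^2\le\sup_{\mathbb R}f^2$.

**Lemma 2.5.** *If $X$ is a real $L^p$ space with $1<p<\infty$ and $p\ne2$, then $X$ is uniformly smooth and $\chi(X)>1$.*

*Proof.* Uniform smoothness is classical. Suppose $\chi(X)=1$. Passing to an ultrapower, we obtain contractions $U,V$ through some $L^p$ space with $VU=I$. For $z=(\cos t,\sin t)$, the functional $V^*z$ norms the unit vector $Uz=f\cos t+g\sin t$. Hence, for suitable $f^*,g^*$,

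$$|f\cos t+g\sin t|^{p-1}\operatorname{sgn}(f\cos t+g\sin t)=f^*\cos t+g^*\sin t.$$

Outside one null set this holds for all rational $t$, and so for all $t$. At a point where $(f,g)\ne0$, the left side has zeros of order $p-1\ne1$ in $t$. The right side has only simple zeros, a contradiction. □

## 3. Semilocal Convergence Analysis

The factor $1/2$ in Lemma 2.4 is also the rate at which the exact iterates may approach a singularity. Relative errors therefore need not decay, and the quadratic term may accumulate. The next two lemmas prevent this.

The first shows that $F'(x^*)$ can degenerate in only one direction. Its proof is inspired by the theory of normed algebras with a smooth unit, where smoothness forces Euclidean structure; see [17].

**Lemma 3.1.** *Let $X$ be uniformly smooth with $\chi(X)>1$. There is $\varepsilon_0=\varepsilon_0(X,K)>0$ such that, if $\sigma\le\varepsilon_0$, then*

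$$\|F'(0)w\|\ge\varepsilon_0\|w\|\qquad\text{for all }w\in\ker j.$$

*Proof.* Put $T=I-F'(0)$, so that $\|T\|\le1$.

*Step 1.* Let $g(t)=j(F'(tx_0)e)$ for $0\le t\le1$. Since $d(tx_0)\ge t$, (2.5) gives $m\le g\le2$. Also

$$(1-\sigma)\int_0^1g=j(F(x_0))\le b=\int_0^1m.$$

Thus $g-m$ is nonnegative, is $2K$-Lipschitz, and has integral at most $2\sigma$. Hence $g(0)^2/(4K)\le2\sigma$, that is,

$$j(Te)\ge1-\sqrt{8K\sigma}.\tag{3.1}$$

*Step 2.* For each unit vector $w$ we construct an operator $S$ with

$$\|S\|\le1,\qquad Se=Tw,\qquad\|T+tS\|\le\|e+tw\|\quad(t\in\mathbb R).\tag{3.2}$$

For real $a$ and small $s>0$, let

$$S_{s,a}=\frac1s\int_{\sqrt s}^{1-\sigma}\big[F'(\lambda e+sw)-F'((\lambda-as)e)\big]\,d\lambda.$$

At both arguments of $F'$ we have $d\ge\lambda-(1+|a|)s>0$. As $\int_0^1\ell=1$, (2.4) gives $\|S_{s,a}\|\le\|ae+w\|$. As $s\downarrow0$, a shift of the integration variable shows that

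$$S_{s,a}-S_{s,0}\to a(F'(x_0)-F'(0))=aT$$

in norm. Moreover,

$$S_{s,0}e=\frac1s\Big[F(\lambda e+sw)-F(\lambda e)\Big]_{\lambda=\sqrt s}^{\lambda=1-\sigma}\longrightarrow Tw.$$

Since $X$ is reflexive, $S_{s,0}$ has a cluster point $S$ in the weak operator topology. It satisfies $Se=Tw$ and $\|aT+S\|\le\|ae+w\|$ for all $a$. This gives (3.2).

*Step 3.* Suppose the lemma is false. Then there is a sequence of problems and unit vectors $w_k\in\ker j_k$ with $\sigma_k\to0$ and $\|T_kw_k-w_k\|\to0$. Let $Z$ be the ultrapower of $X$ along a free ultrafilter. There we obtain contractions $T,S$, unit vectors $e,w$ and a unit functional $j$ with

$$j(e)=j(Te)=1,\qquad j(w)=0,\qquad Se=Tw=w,\qquad\|T+tS\|\le\|e+tw\|.$$

By smoothness, $j$ is the only norming functional of $e$. Hence $jT=j$ and $\|e+tw\|=1+o(t)$.

Let $\Pi$ be the mean ergodic projection onto $Z_0=\ker(I-T)$. Then $j\Pi=j$. The operator $A=\Pi S|_{Z_0}$ satisfies $\|A\|\le1$ and

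$$\|I+tA\|\le\|T+tS\|\le1+o(t)\qquad(t\to0).$$

Therefore $\exp(tA)=\lim_n(I+tA/n)^n$ is a contraction for every real $t$. The Duffin–Schaeffer inequality, applied to $t\mapsto\psi(\exp(tA)z)$, gives

$$\psi(z)^2+\psi(Az)^2\le\|\psi\|^2\|z\|^2\qquad(\psi\in Z^*,\ z\in Z_0).\tag{3.3}$$

Let $\phi$ be the norming functional of $w$. The functional $\phi\Pi S$ has norm at most $1$ and equals $1$ at $e$, so it is $j$. With $e'=\Pi e$, we get $\phi(Ae')=j(e')=1$. Define

$$U(a_1,a_2)=a_1e'+a_2Ae',\qquad Vz=(\phi(A\Pi z),\,\phi(\Pi z)).$$

By (3.3), $U:\ell_2^2\to Z$ and $V:Z\to\ell_2^2$ are contractions. Both diagonal entries of the contraction $VU$ equal $1$, so $VU=I$.

Represent the two vectors defining $U$ and the two functionals defining $V$ by sequences in $X$ and $X^*$. By compactness of the unit circle, the resulting operators satisfy $\lim\|U_k\|\le1$, $\lim\|V_k^*\|\le1$ and $\lim V_kU_k=I$ along the ultrafilter. Replacing $V_k$ by $(V_kU_k)^{-1}V_k$ shows that $\chi(X)=1$, a contradiction. □

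In Hilbert spaces Lemma 3.1 fails, as the complex map $z^2/2$ shows. We use instead two inequalities that are equalities for this map.

**Lemma 3.2.** *Let $X$ be a Hilbert space. There are $c_1\in(0,\frac12]$ and $C$, depending only on $K$, with the following property. If $(y,u)$ is majorized, $\|x-y\|\le c_1u$ and $\zeta=u+\sqrt{\sigma/u}$, then*

$$\|Nx-Ny\|^2\le\tfrac14(1+C\omega(u))\|x-y\|^2+C\zeta u^2.\tag{3.4}$$

*Proof.* Put $\delta=\|x-y\|/u$ and $\omega=\omega(u)$. Lemma 2.4 gives $\|Nx-Ny\|\le2\delta u$. After enlarging $C$, this proves (3.4) when $\omega>c_1$ or $\zeta>c_1$. So assume $\delta,\omega,\zeta\le c_1$, with $c_1$ sufficiently small. The constants in $O(\cdot)$ depend only on $K$, and not on $c_1$.

*Step 1: coordinates.* Let $(z,\lambda)$ be majorized, with $\lambda\le2u$. By (2.7), $\|z-\lambda e\|^2\le2\lambda\sigma$. Since $d(tz)\ge t\lambda$, (2.5) gives

$$\langle F(z),z\rangle\ge\|z\|^2\int_0^1m(t\lambda)\,dt=\|z\|^2h(\lambda)/\lambda.$$

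Consequently $\|F(z)-h(\lambda)z/\lambda\|^2\le h(\lambda)^2(1-\|z\|^2/\lambda^2)\le2h(\lambda)^2\sigma/\lambda$. Thus

$$z=\lambda e+O(u\zeta),\qquad F(z)=h(\lambda)e+O(u^2\zeta).\tag{3.5}$$

This applies in particular to $(y,u)$ and $(Ny,\nu(u))$.

Decompose $x=\xi e+x^\perp$ and $Nx=ae+a^\perp$ orthogonally, and put $v=\xi-\|x^\perp\|^2$. As $1-\sigma-\xi\ge\frac12$, we have $\|x-x_0\|\le1-\sigma-\xi+\|x^\perp\|^2$. Since also $u\le\zeta$,

$$d(x)\ge v,\qquad x=ve+x^\perp+O(u\zeta).\tag{3.6}$$

Set

$$\tau=\|x^\perp\|^2/v^2,\qquad P=(a-\nu(v))/v,\qquad Q=\|a^\perp\|^2/v^2.$$

Each of $v/u-1$, $\sqrt\tau$, $P$ and $\sqrt Q$ is $O(\delta+\zeta)$.

*Step 2: two test points.* Let $s\in[\frac13,1]$ be either root of

$$(1-s)(3s-1)=\tau.$$

Then $s=\frac13+O(\tau)$ or $s=1+O(\tau)$. Put $\lambda=sv$, let $z=y(\lambda)$ lie on the curve of Lemma 2.3, and define

$$w=\frac{\nu(v)}v-s,\qquad k=\frac{h(\lambda)}{vm(v)},\qquad g=\frac{vH(v,\lambda)}{m(v)}.$$

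By (2.3), $w+k=g(1-s)^2$.

Let $\ell_0=\ell(2u)\ge1-\omega$. For $0\le t\le2u$ we have $0\le m(t)-\ell_0t\le m(2u)-2u\ell_0\le2u\omega$. For $u/4\le t\le2u$ it follows that $\ell_0\le\ell(t)\le m(t)/t\le\ell_0+8\omega$. Hence

$$(w,k,g)=\big(\tfrac12-s,\ \tfrac12s^2,\ \tfrac12\big)+O(\omega).\tag{3.7}$$

In particular, $Nx-z=v(w+P)e+a^\perp+O(u\zeta)$ has norm at least $v/8$. Take the inner product of (2.6) with $(Nx-z)/\|Nx-z\|$ and divide by $vm(v)$. Lemma 2.2, (3.5) and (3.6) give

$$\Phi(P,Q):=\sqrt{(w+P)^2+Q}+\frac{k(w+P)}{\sqrt{(w+P)^2+Q}}\le g\big((1-s)^2+\tau\big)+O(\zeta).\tag{3.8}$$

*Step 3: comparison with the case of equality.* We claim that

$$\Phi(0,\tau/4)-g\big((1-s)^2+\tau\big)=O(\omega\tau).\tag{3.9}$$

Because $w+k=g(1-s)^2$, the left side equals

$$D(w,k,g):=\Phi(0,\tau/4)-\Phi(0,0)-g\tau-(1-\operatorname{sgn}w)\,g(1-s)^2.$$

Regard $w,k,g$ as independent variables near the triple $(\frac12-s,\frac12s^2,\frac12)$. The first partial derivatives of $D$ are $O(\tau)$, since $1-s=O(\tau)$ when $w<0$. At that triple, the identity $w+k=g(1-s)^2$ also holds, and $w^2+\tau/4=s^2/4$. So there

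$$\Phi(0,\tau/4)=s(1-s)=\tfrac12\big((1-s)^2+\tau\big),$$

and $D=0$. Now (3.7) proves (3.9).

By (3.8) and (3.9), $\Phi(P,Q)-\Phi(0,\tau/4)\le O(\omega\delta^2+\zeta)$. On the segment joining these two points, $\nabla\Phi$ equals $(1,2)+O(c_1)$ for the root near $\frac13$, and $(-1,2)+O(c_1)$ for the root near $1$. Use the first root if $P\ge0$ and the second otherwise. The mean value theorem gives

$$\tfrac13|P|+Q\le\tfrac14\tau+O(\omega\delta^2+\zeta).$$

Since $\nu$ is $\frac12$-Lipschitz and $|v-u|/v+|P|\le\frac13$,

$$\begin{aligned}\|Nx-\nu(u)e\|^2&=(\nu(v)-\nu(u)+vP)^2+v^2Q\\&\le\tfrac14(v-u)^2+v^2\big(\tfrac13|P|+Q\big)\\&\le\tfrac14\big((v-u)^2+\|x^\perp\|^2\big)+O\big(u^2(\omega\delta^2+\zeta)\big).\end{aligned}$$

Together with (3.5) and (3.6), this is (3.4). □

The main theorem is stated for the original, unnormalized problem. Put

$$\theta=\sup_n\theta_n,\qquad\Lambda=\log_2\frac{2b}{b-\alpha}\in[1,\infty],\qquad\Theta=\theta+\sum_{0\le n<\Lambda}\theta_n\le2\sum_{n\ge0}\theta_n.$$

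**Theorem 3.3.** *Assume (1.3) and $\alpha\le b$. There are positive constants $c(X,K)$ and $c(K)$ for which each of the following conditions implies the conclusion below:*

(i) *$X$ is uniformly smooth, $\chi(X)>1$ and $\theta\le c(X,K)$;*

(ii) *$X$ is a Hilbert space and $\Theta\le c(K)$;*

(iii) *$X$ is any Banach space, $\alpha<b$ and $\Lambda\Theta\le c(K)$.*

*For every choice of residuals satisfying (1.7), the sequence (1.6) is well defined, stays in $B(x_0,R)$, and converges to the unique zero $x^*$ of the continuous extension of $F$ to the closed ball. Moreover,*

$$\|x_n-x^*\|\le2Rq^n,\qquad\|F'(x_0)^{-1}F(x_n)\|\le4Rq^n,\tag{3.10}$$

*where $q=3/4$ in case* (i) *and $q=1/2$ in cases* (ii) *and* (iii).

*Proof.* Normalize as in Section 2. Since $\|F'\|\le2$, the second bound in (3.10) follows from the first. Put $M=64K$ and $c_2=1/(8MK^2)$. We may assume $\theta\le1/32$. A number $\delta\le1/(8K)$ will be fixed in each case. Constants $C$ depend only on $K$, and on $X$ in case (i).

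Starting from $(y_0,u_0)=(x_0,1)$, we construct majorized pairs $(y_n,u_n)$ with $u_{n+1}\le qu_n$ and

$$\delta_n:=\frac{\|x_n-y_n\|}{m(u_n)}\le\delta,\qquad\|F(x_n)\|\le Mm(u_n)^2.\tag{3.11}$$

The construction stops at the first index with $u_n\le c_2\sigma$, if there is one. Note that (3.11) gives $\|x_n-y_n\|\le u_n/8$. Hence $d(x_n)\ge u_n/2$ and $\|x_n\|\le\frac98u_n\le2q^n$.

Suppose the pairs have been constructed up to index $n$, and $u_n>c_2\sigma$. Then $x_{n+1}$ is defined, and $\|x_{n+1}-Nx_n\|\le2M\theta_nm(u_n)$ by (2.2) and (2.5). Put

$$\bar y=Ny_n,\qquad\bar u=\nu(u_n),\qquad\bar\delta=\|x_{n+1}-\bar y\|/m(\bar u).$$

Lemmas 2.1 and 2.4 give

$$\bar\delta\le\frac{2\|Nx_n-Ny_n\|}{m(u_n)}+4M\theta_n\le\delta_n+6K\delta^2+4M\theta_n.\tag{3.12}$$

If $\bar\delta\le\delta$, then $x_{n+1}$ lies in the ball and $\|x_{n+1}-x_n\|\le\frac98(u_n+\bar u)\le2u_n$. Since $F(x_{n+1})=r_n+E(x_{n+1},x_n)$, we then have

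$$\|F(x_{n+1})\|\le(\theta M+2K)m(u_n)^2\le M\big(m(u_n)/4\big)^2.\tag{3.13}$$

So whenever $\bar\delta\le\delta$, the choice $(y_{n+1},u_{n+1})=(\bar y,\bar u)$ preserves (3.11). We make this choice except at the reset steps of case (i).

*Case* (i). Take $\delta^2\le\varepsilon_0$ and $\theta\le\delta^2$. Call step $n$ a *reset step* if $8\sigma\le\bar u\le\delta^2$. We first show that at such a step, if $\bar\delta\le\delta$, the next pair can be chosen with $\delta_{n+1}\le C\delta^2$.

By (2.7), $|j(x_{n+1})-\bar u|\le\sigma+\bar u/8\le\bar u/4$, while

$$j(y(\bar u/2))\le\bar u/2,\qquad j(y(3\bar u/2))\ge11\bar u/8.$$

Hence there is $u_{n+1}\in[\bar u/2,3\bar u/2]$ such that $y_{n+1}=y(u_{n+1})$ satisfies $j(x_{n+1}-y_{n+1})=0$. We have $u_{n+1}\le\frac34u_n$ and $m(u_{n+1})\ge m(u_n)/4$, so (3.13) gives the second part of (3.11). In the identity

$$F'(0)(x_{n+1}-y_{n+1})=F(x_{n+1})-F(y_{n+1})-E(x_{n+1},0)+E(y_{n+1},0),$$

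each term on the right has norm at most $Cu_{n+1}^2$. Lemma 3.1 gives $\delta_{n+1}\le Cu_{n+1}\le C\delta^2$.

At any other step $k\le n$, either $(3/4)^k>\delta^2$, or $\nu(u_k)<8\sigma$. In the latter case $c_2\sigma<u_k<16K\sigma$, because $\nu(u)\ge m(\nu(u))/K\ge u/(2K)$. There are therefore at most $C\log(1/\delta)$ such steps. Summing (3.12) from the last reset, or from index $0$, gives $\bar\delta\le C\delta^2\log(1/\delta)$. For small $\delta=\delta(X,K)$, both this bound and the bound after a reset are at most $\delta$. The induction closes.

*Case* (ii). From $2^{-n}\ge u_n>c_2\sigma\ge c_22^{1-\Lambda}$ we get $n\le\Lambda+C$, and so $\sum_{k\le n}\theta_k\le C\Theta$. Take $K\delta\le c_1$ and put $\zeta_k=u_k+\sqrt{\sigma/u_k}$. Lemma 3.2 and (3.12) give, for $k\le n$,

$$\delta_{k+1}\le(1+C\omega(u_k))\delta_k+C\min\{\delta^2,\zeta_k^{1/2}\}+4M\theta_k.$$

The minimum is at most $\delta^{3/2}\zeta_k^{1/8}$. Since $u_k\le2^{-k}$ and $\sigma/u_k\le2^{k-n}/c_2$, we have $\sum_{k\le n}\zeta_k^{1/8}\le C$. By Lemma 2.1, the product of the factors $1+C\omega(u_k)$ is bounded in terms of $K$. Thus $\bar\delta\le C(\delta^{3/2}+\Theta)\le\delta$ if first $\delta$ and then $c(K)$ are chosen small.

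*Case* (iii). As in case (ii), $n+1\le C\Lambda$ and $\sum_{k\le n}\theta_k\le C\Theta$. Summing (3.12) gives $\bar\delta\le C(\Lambda\delta^2+\Theta)$. This is at most $\delta$ if $\delta=\varepsilon/\Lambda$ and $\Lambda\Theta\le\varepsilon^2$, with $\varepsilon=\varepsilon(K)$ small.

*The remaining iterates.* If the construction never stops, (3.10) is proved. Otherwise it stops at an index $n$ with $0<u_n\le c_2\sigma$. Write $a_k=\|F(x_k)\|$. Then

$$a_n\le MK^2u_n^2\le u_n\sigma/8\le\sigma^2/(32K).$$

As long as $\|x_k\|\le\sigma/2$ and $a_k\le a_n$, (2.5) gives $\|x_{k+1}-x_k\|\le4a_k/\sigma$, and therefore

$$a_{k+1}\le(\theta+8Ka_k/\sigma^2)a_k\le a_k/2.$$

The total length of these steps is at most $8a_n/\sigma\le u_n$. By induction, $\|x_k\|\le3u_n\le\sigma/2$ for all $k\ge n$. So $x_k$ converges to a zero, which must be $x^*$, and $\|x_k-x^*\|\le8a_k/\sigma\le2^{n-k}u_n\le q^k$. □

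We now return to the residual control of [4, 5, 8].

**Corollary 3.4.** *Assume (1.3), $\alpha\le b$ and (1.8). The conclusions of Theorem 3.3 hold in either of the following cases:*

(a) *$X$ is a Hilbert space, or is uniformly smooth with $\chi(X)>1$, and $\eta R^\kappa\le c\kappa$;*

(b) *$X$ is arbitrary, $\alpha<b$, and $\eta R^\kappa\Lambda\le c\kappa$.*

*Here $c>0$ depends only on $K$, and also on $X$ in the non-Hilbert case of* (a). *If $\alpha<b$, the convergence has order at least $1+\kappa$.*

*Proof.* Put $\theta_n=\eta(4Rq^n)^\kappa$. Then $\sum_n\theta_n\le16\eta R^\kappa/\kappa$, so Theorem 3.3 applies to these forcing terms. Suppose the steps before index $n$ satisfy (1.7). Continuing from $x_n$ by exact steps and applying (3.10), we get $\|F'(x_0)^{-1}F(x_n)\|\le4Rq^n$. Thus (1.8) implies (1.7) at index $n$, and induction gives the first claim.

If $\alpha<b$, then $\sigma>0$ and $F'(x^*)$ is invertible. The order follows from $F'(x_n)(x_{n+1}-x^*)=E(x^*,x_n)+r_n$. □

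For $\kappa=1$ and small $\eta>0$, part (a) removes the loss in the criterion of [8] entirely. In an arbitrary Banach space, part (b) reads $\alpha\le b\,(1-2^{1-c/(\eta R)})$. The loss is then exponentially small in $1/\eta$, whereas in [8] it is at least of order $\sqrt\eta$.

## 4. Application

We specialize the results to the two classical choices of $L$. For constant $L$ we also show that the distinction between spaces is necessary.

### 4.1. Kantorovich-Type Condition

For constant $L$ we have $R=1/L$, $b=1/(2L)$ and $K=1$. The hypotheses become

$$\|F'(x_0)^{-1}(F'(x)-F'(x'))\|\le L\|x-x'\|\ \text{ on }B(x_0,1/L),\qquad2L\alpha\le1.\tag{4.1}$$

In a Hilbert space, Corollary 3.4 gives convergence under (4.1) and (1.8) with $\kappa=1$ whenever $\eta\le cL$, where $c$ is an absolute constant.

Call a nonnegative sequence $(\theta_n)$ *tolerated in $X$* if there is $c>0$ with the following property: under (4.1), every run of (1.6) with forcing terms $c\theta_n$ has all $F'(x_n)$ defined and invertible, and converges to a zero.

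**Theorem 4.1.** *Let $X$ be a real $L^p$ space of dimension at least two. A sequence is tolerated in $X$ if and only if it is*

(a) *bounded, when $1<p<\infty$ and $p\ne2$;*

(b) *summable, when $p=2$;*

(c) *identically zero, when $p=1$ or $p=\infty$.*

*Necessity holds even among maps defined on all of $X$ that satisfy the Lipschitz bound in (4.1) globally.*

*Proof.* Sufficiency follows from Theorem 3.3 and Lemmas 2.3 and 2.5.

For necessity, fix $c>0$. It is enough to find a counterexample $f$ on the range of a contractive projection $\Pi$. Indeed, $F(x)=f(\Pi x)+(I-\Pi)x$ has the same constants and admits the same iterates. All examples have $L=1$ and $f'(x_0)=I$.

(a) Every line is contractively complemented. If the sequence is unbounded, choose $k$ with $c\theta_k\ge2$. Take $f(t)=(t^2-\varepsilon^2)/2$, $t_0=1$ and $\varepsilon=2^{-k-1}$. After $k$ exact steps, $t_k\ge2^{-k}$. The residual $-(t_k^2+\varepsilon^2)/2$ is then allowed. It gives $t_{k+1}=0$, where $f'=0$ and $f\ne0$.

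(b) Suppose $\sum\theta_n=\infty$ and put $\beta_n=\min\{c\theta_n,\frac12\}$. Choose $k$ with $\sum_{n<k}\arctan\beta_n\in(\pi/2,\pi)$. On $\ell_2^2=\mathbb C$, take $f(z)=(z^2-\varepsilon^2)/2$ and $z_0=1$. For a parameter $t\in[0,1]$, use $r_n=it\beta_nf(z_n)$ when $n<k$, and $r_n=0$ afterwards.

If $\varepsilon=0$, then $z_{n+1}=z_n(1+it\beta_n)/2$ for $n<k$. So $z_0,\ldots,z_k$ are nonzero for all $t$, and $\operatorname{Re}z_k$ has opposite signs at $t=0$ and $t=1$. Both facts persist for small $\varepsilon>0$, so some $t$ gives $\operatorname{Re}z_k=0$. As long as they are defined, exact Newton steps preserve the imaginary axis, where $|f|\ge\varepsilon^2/2$. The run cannot converge to a zero.

(c) The space $X$ contains an isometric copy of $\ell_1^2\cong\ell_\infty^2$, which is contractively complemented by the Hahn–Banach theorem. On $\ell_1^2$ take

$$f(s,t)=\big(s^2/2,\ st+g(t)\big),\qquad x_0=(1,0),$$

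where $g$ is smooth, compactly supported in $(0,\infty)$, and $|g''|\le1$. The columns of $f'$ are $(s,t)$ and $(0,s+g'(t))$. Hence (4.1) holds globally, with $\alpha=1/2$. The Newton map is

$$(s,t)\mapsto\Big(\frac s2,\ \frac{st/2+tg'(t)-g(t)}{s+g'(t)}\Big).\tag{4.2}$$

Suppose $\theta_k>0$ and put $w=\min\{c\theta_k,1\}$. Use $r_k=(0,w\|f(x_k)\|)$ and make every other step exact. Then $x_{k+1}=2^{-k-1}(1,w)$. For $0<\tau\le\frac12$ and $k<n\le n_1$, set

$$w_n=w(1+\tau)^{n-k-1},\qquad s_n=2^{-n},\qquad t_n=w_ns_n.$$

Prescribe

$$g(t_n)=-\tfrac12\tau s_nt_n,\quad g'(t_n)=0\quad(k<n<n_1),\qquad g(t_{n_1})=0,\quad g'(t_{n_1})=-s_{n_1}.$$

Since $t_{n+1}\le\frac34t_n$, the intervals $[0.9t_n,1.1t_n]$ are disjoint. Rescaled copies of two fixed bump functions on these intervals realize the data with $|g''|\le C_0\max\{\tau/w,1/w_{n_1}\}$, where $C_0$ is absolute. Choose first $\tau$ small and then $n_1$ large, so that $|g''|\le1$.

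By (4.2), $x_n=(s_n,t_n)$ for $k<n\le n_1$. The derivative $f'(x_{n_1})$ is singular and $f(x_{n_1})$ is not in its range, so the method breaks down. □

In finite dimension the infimum (1.9) is attained when it is finite, and smoothness is uniform. Theorem 3.3(i) and the example in (b) therefore give the following.

**Corollary 4.2.** *In a finite-dimensional real space with a smooth norm, positive constant sequences are tolerated if and only if no subspace isometric to $\ell_2^2$ is the range of a contractive projection.*

### 4.2. $\gamma$-Condition

Let $\gamma>0$ and $R=(1-1/\sqrt2)/\gamma$. Suppose that $F$ is twice continuously differentiable and

$$\|F'(x_0)^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3},\qquad x\in B(x_0,R).\tag{4.3}$$

Integration along segments gives (1.3) with $L(t)=2\gamma/(1-\gamma t)^3$. Here $b=(3-2\sqrt2)/\gamma$, and $K=4\sqrt2-4$ does not depend on $\gamma$. Theorem 3.3, Corollary 3.4 and Lemma 2.5 yield the following.

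**Corollary 4.3.** *Let $X$ be a Hilbert space or a real $L^p$ space with $1<p<\infty$. There is $c=c(X)>0$, absolute for Hilbert spaces, with the following property. If (4.3) holds and $\alpha\gamma\le3-2\sqrt2$, then (1.6) converges to a solution of (1.1) under each of these residual controls:*

(a) *(1.8) with $\kappa=1$ and $\eta\le c\gamma$;*

(b) *(1.7) with $\sum_n\theta_n\le c$;*

(c) *(1.7) with $\sup_n\theta_n\le c$, provided $X=L^p$ with $p\ne2$.*

## References

[1] X. H. Wang, "Convergence of Newton's method and inverse function theorem in Banach space," *Mathematics of Computation*, vol. 68, pp. 169–186, 1999.

[2] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, "Inexact Newton methods," *SIAM Journal on Numerical Analysis*, vol. 19, pp. 400–408, 1982.

[3] X. P. Guo, "On semilocal convergence of inexact Newton methods," *Journal of Computational Mathematics*, vol. 25, pp. 231–242, 2007.

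[4] W. P. Shen and C. Li, "Kantorovich-type convergence criterion for inexact Newton methods," *Applied Numerical Mathematics*, vol. 59, pp. 1599–1611, 2009.

[5] W. P. Shen and C. Li, "Smale's α-theory for inexact Newton methods under the γ-condition," *Journal of Mathematical Analysis and Applications*, vol. 369, pp. 29–42, 2010.

[6] I. K. Argyros and S. George, "Expanding the applicability of inexact Newton methods using restricted convergence domains," *Applicationes Mathematicae*, vol. 44, pp. 123–133, 2017.

[7] E. Ramos, M. Gameiro, and V. Nolasco, "On the feasibility and convergence of the inexact Newton method under minor conditions on the error terms," arXiv:2005.07838, 2020.

[8] X. Xu, Y. Xiao, and T. Liu, "Semilocal convergence analysis for inexact Newton method under weak condition," *Abstract and Applied Analysis*, vol. 2012, Article ID 982925, 2012.

[9] O. P. Ferreira and B. F. Svaiter, "A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance," *Journal of Complexity*, vol. 28, pp. 346–363, 2012.

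[10] C. T. Kelley and Z. Q. Xue, "Inexact Newton methods for singular problems," *Optimization Methods and Software*, vol. 2, pp. 249–267, 1993.

[11] A. F. Izmailov, A. S. Kurennoy, and M. V. Solodov, "Critical solutions of nonlinear equations: local attraction for Newton-type methods," *Mathematical Programming*, vol. 167, pp. 355–379, 2018.

[12] O. P. Ferreira and B. F. Svaiter, "Kantorovich's majorants principle for Newton's method," *Computational Optimization and Applications*, vol. 42, pp. 213–229, 2009.

[13] P. Lancaster, "Error analysis for the Newton–Raphson method," *Numerische Mathematik*, vol. 9, pp. 55–68, 1966.

[14] S. Heinrich, "Ultraproducts in Banach space theory," *Journal für die reine und angewandte Mathematik*, vol. 313, pp. 72–104, 1980.

[15] N. Dunford and J. T. Schwartz, *Linear Operators, Part I*, Interscience, New York, 1958.

[16] R. P. Boas, *Entire Functions*, Academic Press, New York, 1954.

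[17] I. N. Spatz, "Smooth Banach algebras," *Proceedings of the American Mathematical Society*, vol. 22, pp. 328–329, 1969.
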